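# Gaussian Approximation for High-Dimensional Break Statistics beyond the Cubic-Logarithm Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal moving-sum statistic of Chen, Wang and Wu for breaks in the mean of a $p$-dimensional linear process. With $n$ observations, window length $N$ and dependence exponent $\beta$, their Gaussian approximation for light-tailed noise requires $\log^{\kappa}(np)=o(N)$ with $\kappa=\max\{7,2+2/\beta\}$. We determine the optimal exponent. For innovations with tails of order $\exp(-c|x|^\alpha)$, $1\le\alpha\le2$, it is $\max\{1+2/\alpha,1/\beta\}$. It falls to $\max\{2,1/\beta\}$ for kernels that vanish at the center and ends of the window, and to $2$ for serially independent noise. The exponent $3$, which is optimal in the general high-dimensional central limit theorem, can therefore be lowered for this statistic, even with skewed innovations and arbitrary cross-sectional covariance. Our condition is necessary and sufficient when $\kappa>2$. When $\kappa=2$, a factor $\log^2N$ remains.

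*Keywords and phrases:* high-dimensional time series, change-points, moving sums, Gaussian approximation, strong approximation.

## 1. Introduction

A test for mean breaks in a large panel of time series scans all dates and all series. Its critical values usually come from a Gaussian approximation to the resulting maximum, so the range of that approximation limits the number of series that can be examined.

We work in the model of Chen, Wang and Wu [3]:
$$Y_t=f(t/n)+g(t/n)+\epsilon_t,\qquad \epsilon_t=\sum_{k\ge0}A_k\eta_{t-k},\qquad t=1,\dots,n. \tag{1.1}$$
Here $f:[0,1]\to\mathbb R^p$ is a smooth trend and $g$ is a step function carrying the breaks. The $A_k$ are $p\times\tilde p$ matrices with $\tilde p\le c_pp$, and the entries of the vectors $\eta_t$ are i.i.d. The test statistic $T_n$ is the largest standardized gap between left and right local linear estimates of the mean, each based on $N=bn$ observations.

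Write $L=\log(np)$. For sub-exponential innovations, Theorem 1(ii) of [3] approximates $T_n$ by a Gaussian maximum under the bias condition $b^5nL\to0$ and the dimension condition
$$L^{\kappa}=o(N), \tag{1.2}$$
where $\kappa=\max\{7,2+2/\beta\}$ and $\beta$ measures the decay of the $A_k$.

The exponent $7$ comes from the central limit theorem over rectangles in [4]. It was reduced to $5$ in [5], and the rate was improved in [9, 13]. For $N$ bounded independent vectors with arbitrary covariance, the optimal worst-case error is now known to be $(L^3/N)^{1/2}$, with $L$ the logarithm of the dimension [6, 20]. For stationary sequences, earlier treated in [19], this rate is obtained in [10] when the dependence coefficients are bounded and decay fast enough. Related approximations for change-point statistics appear in [1, 12].

The exponent $2$ is known under additional assumptions. It holds for independent symmetric coordinates [8]. The closest result to ours is [7], which obtains it for bounded independent vectors when pairwise correlations stay away from one and all aggregate mixed third moments vanish or are small. By [6, 7], neither assumption can be dropped in general. Both fail for $T_n$. Neighboring windows have correlation $1-O(1/N)$, and under skewed innovations the mixed third moments of overlapping windows are in general of the full order $N^{-1/2}$.

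We show that the exponent $3$ can be lowered nonetheless. The optimal values in (1.2) are as follows, where $K$ is the kernel.

| Setting | Innovation tails | Exponent $\kappa$ |
|---|---|---|
| $K(0)>0$ | $\exp(-cx^\alpha)$, $1\le\alpha\le2$ | $\max\{1+2/\alpha,\,1/\beta\}$ |
| $K(0)=K(1)=0$ | sub-exponential | $\max\{2,\,1/\beta\}$ |
| Serially independent noise, any $K$ | sub-exponential | $2$ |

The last two rows use the same moment assumption as [3]. No row restricts the cross-sectional correlations or the skewness.

The proof uses two features of the problem: the innovations have independent coordinates, and the filter is odd, so that each single window has zero third moment. Strong approximation is a classical tool for scalar scans; see [11, 18]. Applied directly to each coordinate, it again gives the exponent $3$. We apply it on short blocks instead, and show that the coupling error is almost conditionally centered given the value of the moving sum. Maximizing over exponentially many series then costs very little.

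Section 2 defines the statistic and Section 3 states the results. The proofs are in the appendices. As in Theorem 1 of [3], the long-run covariance is taken as known. We do not treat case (i) of that theorem, which concerns finitely many moments.

## 2. Model and test statistic

We write $|x|_r$ for the $\ell^r$ norm of a vector or array, $\Phi$ for the standard normal distribution function, and $\bar\Phi=1-\Phi$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $c_p$ and the constants in the assumptions, including $\alpha$ and $\beta$. Throughout, $N=bn$ is an integer with $2\le N\le n/3$, and
$$L=\log(np),\qquad \ell=\log N,\qquad \mathcal I=\{N+1,\dots,n-N\}.$$

Let $S=\sum_{k\ge0}A_k$, $\Sigma=SS^\top=(\sigma_{j,j'})$ and $\Lambda=\operatorname{diag}(\sigma_{j,j}^{1/2})$. Given weights $w_1,\dots,w_N$, set $w_s=0$ for all other $s$ and define
$$V_i=\Lambda^{-1}\sum_{s=1}^Nw_s(Y_{i-s}-Y_{i+s}),\qquad T_n=\max_{i\in\mathcal I}|V_i|_\infty .$$
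Let $d_i$ be $V_i$ with $Y_t$ replaced by $g(t/n)$. Let $Z_i$ be $V_i$ with $Y_t$ replaced by $Sz_t$, where the $z_t$ are independent standard Gaussian vectors. Stack these over $i\in\mathcal I$ into $d$ and $Z$. They are the centering and the Gaussian vector of [3, (2.9) and (2.15)], up to the sign of $d$, which is immaterial because $Z$ is symmetric. We study
$$\rho_n=\sup_{u\in\mathbb R}\big|\mathbb P(T_n\le u)-\mathbb P(|d+Z|_\infty\le u)\big|.$$

## 3. Main theorems

ASSUMPTION 3.1. *(Trend and variances) For all $j$, $f_j\in\mathcal C^2[0,1]$, $\sup|f_j''|\le c_f$ and $\sigma_{j,j}\ge c_\sigma>0$.*

ASSUMPTION 3.2. *(Weights) $\sum_sw_s=1$, $\sum_ssw_s=0$ and $\sum_{s=0}^N|w_{s+1}-w_s|\le c_w/N$.*

The local linear weights of [3] are
$$w_s=K(s/N)\frac{S_2-sS_1}{S_0S_2-S_1^2},\qquad S_r=\sum_{s=1}^Ns^rK(s/N),$$
where $K\ge0$ is Lipschitz on $[0,1]$ with positive integral. For large $N$ we have $S_0S_2-S_1^2\asymp N^4$, so these weights satisfy Assumption 3.2. If $K(0)>0$, they also satisfy
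$$|w_1|\ge c_w'/N. \tag{3.1}$$
If instead $K(0)=K(1)=0$, they satisfy
$$\max_{0\le s\le N}|w_{s+1}-w_s|\le c_w/N^2. \tag{3.2}$$

ASSUMPTION 3.3. *(Dependence) For some $\beta>0$, all $j$ and all $i\ge0$, the $j$th rows of the coefficient matrices satisfy $\sum_{k\ge i}|A_{k,j,\cdot}|_2/\sigma_{j,j}^{1/2}\le c_s(i\vee1)^{-\beta}$.*

ASSUMPTION 3.4. *(Tails) The $\eta_{t,k}$ are i.i.d. with mean $0$ and variance $1$, and $\mathbb E\exp(a_0|\eta_{1,1}|^\alpha)\le\mu_e$ for some $\alpha\in[1,2]$ and $a_0>0$.*

With $\alpha=1$, these assumptions are implied by those of [3, Theorem 1(ii)].

THEOREM 1. *(Gaussian approximation) Let Assumptions 3.1–3.4 hold.*

*(i) We have*
$$\rho_n\le C\Big\{\frac{L\log N}{\sqrt N}+\frac{L^{1/2+1/\alpha}}{\sqrt N}+\frac{L}{N^\beta}+\sqrt{b^5nL}\Big\}. \tag{3.3}$$

*(ii) Under (3.2), the second term can be omitted.*

*(iii) If $A_k=0$ for all $k\ge1$, the second and third terms can be omitted.*

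*Without the last term, the same bounds hold for the supremum of $|\mathbb P((V_i-\mathbb EV_i)_{i\in\mathcal I}\in\mathcal R)-\mathbb P(Z\in\mathcal R)|$ over all rectangles $\mathcal R$.*

For the converse, fix the weights and constants $c_p\ge1$, $c_\sigma\le1$, $c_s\ge3$, $a_0\le1/4$, $\mu_e\ge2$. Let $\rho_n^*$ be the supremum of $\rho_n$ over all models of dimension $p$ that satisfy the assumptions and have $f=g=0$.

THEOREM 2. *(Lower bounds) Let Assumption 3.2 hold, and let $p$ exceed an absolute constant.*

*(i) $\rho_n^*\ge c\min\{1,N^{-\beta}\log p\}$.*

*(ii) Under (3.1), $\rho_n^*\ge c\min\{1,N^{-1/2}(\log p)^{1/2+1/\alpha}\}$.*

*(iii) Suppose that $f=g=0$ and the $\epsilon_{t,j}$ are independent random signs. If $N\log n=o(\log^2p)$ and $\log p\le N$, then $\rho_n\to1$.*

The next corollary follows directly from the two theorems.

COROLLARY 1. *Suppose that $n\to\infty$, $\log n=O(\log N)$ and $b^5nL\to0$. Put $\kappa=\max\{1+2/\alpha,1/\beta\}$ under (3.1), and $\kappa=\max\{2,1/\beta\}$ under (3.2).*

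*(i) If $\kappa>2$, then $\rho_n\to0$ uniformly over the models satisfying the assumptions if and only if $L^\kappa=o(N)$.*

*(ii) If $\kappa=2$, then $L^2\log^2N=o(N)$ is sufficient. Under (3.1), $L^2=o(N)$ is necessary.*

Theorem 2(iii) shows that the exponent $2$ cannot be lowered for any kernel, even with independent noise. We do not know whether the factor $\log^2N$ in Corollary 1(ii) can be removed.

REMARK 1. *(Allowed dimension)* Let $\log p=n^{\nu_1}$ and $b\asymp n^{-\nu_2}$. The approximation holds if $\nu_1<5\nu_2-1$ and $\kappa\nu_1<1-\nu_2$. A suitable bandwidth therefore exists when $\nu_1<4/(5\kappa+1)$. This limit is at most $1/9$ in [3]. It is $1/4$ for the exponent $3$ of the general theory, and $4/11$ for $\kappa=2$.

REMARK 2. *(Rates)* Suppose that (3.1) holds, $p\ge n$ and $L^{1/\alpha-1/2}\ge\log N$. Then the two theorems give the exact order
$$\rho_n^*\asymp\min\{1,\ L^{1/2+1/\alpha}N^{-1/2}+LN^{-\beta}\}.$$
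The first term of (3.3) is smaller than the rate $L^{3/2}N^{-1/2}$ of [6] for bounded vectors exactly when $L>\log^2N$. Our gain over that rate thus concerns dimensions growing faster than any power of $N$.

The main step is the following coupling. For a field $X=(X_i)_{i\in\mathcal I}$ of vectors in $\mathbb R^{\tilde p}$, unit vectors $a_1,\dots,a_{2p}$ and real numbers $x_{i,j}$, put
$$M(X)=\max_{i\in\mathcal I}\max_{j\le2p}\,(a_j^\top X_i-x_{i,j}).$$

THEOREM 3. *(Coupling of maxima) Let Assumption 3.4 hold with $\alpha=1$. Let $(v_s)$ be supported in $[-N,N]$ and satisfy*
$$\sum_sv_s^2=1,\qquad\sum_sv_s^3=0,\qquad\sum_s|v_{s+1}-v_s|\le c_vN^{-1/2}. \tag{3.4}$$
*Put $W_i=\sum_tv_{i-t}\eta_t$ and $G_i=\sum_tv_{i-t}z_t$. If $N$ exceeds a constant and $L\ell\le\sqrt N$, then $(\eta_t)$ and $(z_t)$ can be coupled so that, for every deterministic choice of $(a_j)$ and $(x_{i,j})$,*
$$\mathbb P\big(|M(W)-M(G)|>C\ell\sqrt{L/N}\big)\le C/N.$$

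## APPENDIX A: AUXILIARY LEMMAS

The first lemma is Sakhanenko's form of the approximation in [11].

LEMMA 1 ([17]). *Let $\xi_1,\dots,\xi_m$ be i.i.d. with mean $0$ and variance $1$, and suppose $\lambda\mathbb E|\xi_1|^3e^{\lambda|\xi_1|}\le1$ for some $\lambda>0$. They can be coupled with i.i.d. standard normal $z_1,\dots,z_m$ so that $\Delta=\max_{r\le m}|\sum_{t\le r}(\xi_t-z_t)|$ satisfies $\mathbb Ee^{c\lambda\Delta}\le1+\lambda\sqrt m$, where $c$ is absolute.*

LEMMA 2 ([15]; see [4, Lemma A.1]). *Let $\xi\in\mathbb R^q$ be a centered Gaussian vector with unit variances. For $x\in\mathbb R^q$ and $h>0$,*
$$\mathbb P\big(|\max_j(\xi_j-x_j)|\le h\big)\le Ch\sqrt{\log(2q)}.$$

LEMMA 3. *Let Assumption 3.4 hold and let $1/r=1-1/\alpha$. For a square summable array $\gamma$ and $x>0$,*
$$\mathbb P\Big(\Big|\sum_{t,k}\gamma_{t,k}\eta_{t,k}\Big|>C\big(\sqrt x\,|\gamma|_2+x^{1/\alpha}|\gamma|_r\big)\Big)\le2e^{-x}.$$

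PROOF. For $\alpha=1$ this is Bernstein's inequality. For $\alpha>1$ we have $\log\mathbb Ee^{\lambda\eta_{1,1}}\le C(\lambda^2+|\lambda|^r)$, by Taylor expansion for $|\lambda|\le1$ and by Young's inequality otherwise. Apply Chernoff's bound with $\lambda=\min\{\sqrt x/|\gamma|_2,\ x^{1/r}/|\gamma|_r\}$. □

From now on, $R=4\sqrt L$.

LEMMA 4. *Let $\theta\ge1/n$, and let $(\xi_k,E_k)_{k\le\tilde p}$ be independent pairs with $\mathbb EE_k=0$ and $\mathbb EE_k^2\le4$. Suppose that $\mathbb P(|\xi_k|>y)\le2e^{-y^2/4}$ for $0\le y\le R$, and that $|E_k|\le C\theta(1+|\xi_k|)$ whenever $|\xi_k|\le R$. Then, for every unit vector $a$,*
$$\mathbb P\big(|a^\top E|>C'\theta\sqrt L\big)\le C'e^{-3L}.$$

PROOF. Put $E_k'=E_k\mathbf 1\{|\xi_k|\le R\}$. Then $\mathbb P(E'\ne E)\le2\tilde pe^{-4L}\le Ce^{-3L}$. By Cauchy–Schwarz, $|\mathbb EE'_k|\le Ce^{-2L}$, so $|a^\top\mathbb EE'|\le C\sqrt{\tilde p}\,e^{-2L}\le C\theta$. The $E_k'$ are independent with sub-Gaussian norms at most $C\theta$. Hoeffding's inequality for sub-Gaussian variables finishes the proof. □

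## APPENDIX B: PROOF OF THE GAUSSIAN APPROXIMATION

**Proof of Theorem 1.** We replace $\epsilon_t$ by $S\eta_t$, as in the Beveridge–Nelson decomposition [16], and then apply Theorem 3. We may assume that $N$ is large and $L\ell\le\sqrt N$, since otherwise the bounds are trivial.

Let $\nu^2=2\sum_sw_s^2$. Assumption 3.2 gives $2/N\le\nu^2\le2c_w^2/N$. The odd sequence $v_s=\operatorname{sign}(s)w_{|s|}/\nu$ therefore satisfies (3.4). The rows of $B=\Lambda^{-1}S$ are unit vectors, and
$$Z_i/\nu=BG_i,\qquad (V_i-\mathbb EV_i)/\nu=BW_i+Q_i,$$
where
$$Q_i=\sum_{s\in\mathbb Z}\sum_{k\ge1}(v_{s-k}-v_s)\Lambda^{-1}A_k\eta_{i-s}.$$

It suffices to consider bounded closed rectangles. Take for $a_1,\dots,a_{2p}$ the rows of $B$ and their negatives. For suitable $x_{i,j}$ we have $\{Z\in\mathcal R\}=\{M(G)\le0\}$. The corresponding event for $(V_i-\mathbb EV_i)$ is $\{M'\le0\}$, where $|M'-M(W)|\le\max_i|Q_i|_\infty$.

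By Theorem 3 and Lemma 5 below,
$$|M'-M(G)|\le h:=C\big(\ell\sqrt{L/N}+q_n\big)$$
outside an event of probability $C/N$. By Lemma 2, the two rectangle probabilities differ by at most $Ch\sqrt L+C/N$. This proves the assertion on rectangles in all three cases.

The event $\{T_n\le u\}$ is a rectangle event for $(V_i-\mathbb EV_i)$, so it remains to replace $\mathbb EV_i$ by $d_i$. Taylor's formula and Assumptions 3.1–3.2 give $|\mathbb EV_i-d_i|_\infty\le Cb^2$. By Lemma 2, the replacement costs at most $Cb^2\sqrt L/\nu\le C\sqrt{b^5nL}$. □

LEMMA 5. *Suppose $L\le\sqrt N$, and put $r_N=N^{-\beta}+\ell N^{-1/2}$. In cases (i), (ii), (iii) of Theorem 1, let respectively*
$$q_n=\sqrt L\,r_N+L^{1/\alpha}N^{-1/2},\qquad q_n=\sqrt L\,r_N,\qquad q_n=0.$$
*Then $\mathbb P(\max_i|Q_i|_\infty>Cq_n)\le2/N$.*

PROOF. Case (iii) is trivial. Fix $i,j$. Let $\gamma$ be the array of coefficients of the innovations in $Q_{i,j}$, and put $\vartheta_k=|A_{k,j,\cdot}|_2/\sigma_{j,j}^{1/2}$.

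By (3.4), the sequence $(v_{s-k}-v_s)_s$ has supremum norm at most $CN^{-1/2}$ and $\ell^1$ norm at most $C(k\wedge N)N^{-1/2}$. For $2\le r\le\infty$, Minkowski's inequality and dyadic grouping of the lags give
$$|\gamma|_r\le CN^{-1/2}\sum_{k\ge1}\vartheta_k(k\wedge N)^{1/r}\le CN^{-1/2}\sum_{u\ge0:\,2^u\le N}2^{u(1/r-\beta)}. \tag{B.1}$$
In particular, $|\gamma|_2\le Cr_N$.

In case (i), take $1/r=1-1/\alpha$. We claim that $L^{1/\alpha}|\gamma|_r\le Cq_n$. For $\alpha=2$ this has just been shown. For $\beta>1/r$, (B.1) gives $|\gamma|_r\le CN^{-1/2}$. In the remaining case, $\alpha<2$ and $\beta\le1/r$, it gives
$$L^{1/\alpha}|\gamma|_r\le C\sqrt L\,N^{-\beta}\,\ell\,(L/N)^{1/\alpha-1/2}\le C\sqrt L\,N^{-\beta}.$$
Now apply Lemma 3 with $x=2L$ and take a union bound over $i,j$.

In case (ii), (3.2) gives $\sup_s|v_{s-k}-v_s|\le CN^{-1/2}(k\wedge N)/N$. Hence
$$|\gamma|_\infty\le CN^{-1/2}\sum_k\vartheta_k\sqrt{(k\wedge N)/N}\le CN^{-1/2}r_N.$$
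Thus $L|\gamma|_\infty\le Cq_n$, and Lemma 3 applies with $\alpha=1$. □

## APPENDIX C: PROOF OF THE COUPLING THEOREM

We first describe the idea. The difference of two maxima is bounded by the coupling error at a maximizer. At a fixed date, the maximizing direction is a function of the moving sum at that date. We therefore split the error into its conditional mean given that sum and a residual. The conditional mean is small enough to survive a union bound over all directions. The residual needs a union bound only over $O(N)$ dates. To make the conditional laws explicit, we replace even and odd blocks separately and keep the other half Gaussian.

**Construction.** Put
$$\theta=\sqrt{\ell/N},\qquad\delta=\theta\sqrt L,\qquad m=\lfloor c_0N\ell/L\rfloor,$$
where $c_0\in(0,1)$ is a small constant. Since $\ell\le L\le\sqrt N/\ell$, for large $N$ we have $m\asymp N\ell/L$, $m\le c_0N$, and
$$\theta L\le\ell^{-1/2},\qquad\delta^2\le\theta,\qquad R\le1/\delta\le\sqrt N/\ell. \tag{C.1}$$

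Partition $\mathbb Z$ into consecutive blocks of length $m$. Use an independent copy of the coupling in Lemma 1 for each block and each coordinate $k\le\tilde p$. By Assumption 3.4, each block error satisfies $\mathbb Ee^{c_1\Delta}\le2N$ for a constant $c_1>0$.

Let $\mathcal T_0$ and $\mathcal T_1=\mathcal T_0+m$ be the unions of the even and the odd blocks. For $e\in\{0,1\}$, let $W_i^e$ and $G_i^e$ be the sums defining $W_i$ and $G_i$, restricted to $t\in\mathcal T_e$. Their coordinates have variance $\tau_{i,e}^2=\sum_{t\in\mathcal T_e}v_{i-t}^2$.

Every finitely supported sequence $h$ satisfies
$$\Big|\sum_{t\in\mathcal T_0}h_t-\sum_{t\in\mathcal T_1}h_t\Big|\le m\sum_t|h_{t+1}-h_t|.$$
Apply this to $v_{i-t}^2$ and $v_{i-t}^3$, and use (3.4). For small $c_0$ we obtain
$$\tfrac13\le\tau_{i,e}^2\le\tfrac23,\qquad\Big|\sum_{t\in\mathcal T_e}v_{i-t}^3\Big|\le CmN^{-3/2}. \tag{C.2}$$

**Scalar estimates.** Until the end of Lemma 8, fix $i,k,e$ and write
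$$W=W^e_{i,k},\qquad G=G^e_{i,k},\qquad D=W-G,\qquad\tau=\tau_{i,e}.$$
Let $\Psi(\zeta)=\log\mathbb Ee^{\zeta W}$. On a fixed complex disc around zero,
$$\log\mathbb Ee^{\zeta\eta_{1,1}}=\zeta^2/2+\zeta^3\,\mathbb E\eta_{1,1}^3/6+O(|\zeta|^4).$$
Hence (C.2) gives, for complex $|\zeta|\le12R$,
$$|\Psi(\zeta)-\tau^2\zeta^2/2|\le C\big(mN^{-3/2}|\zeta|^3+|\zeta|^4/N\big)\le C\theta|\zeta|^2. \tag{C.3}$$
Here we used $mN^{-3/2}\sqrt L\le\ell/\sqrt{LN}\le\theta$ and $L/N\le\theta$. By Cauchy's estimates, for real $|x|\le6R$,
$$|\Psi'(x)-\tau^2x|\le C\theta|x|,\qquad|\Psi''(x)-\tau^2|\le C\theta. \tag{C.4}$$

The next lemma is a quantile inequality of a standard type; see [14].

LEMMA 6. *There is a variable $H\sim\mathcal N(0,\tau^2)$, a function of $W$ and an independent uniform variable, such that $|W-H|\le C\theta(1+|H|)$ whenever $|H|\le R$.*

PROOF. Let $0\le y\le2R$ and $x=y/\tau^2$. Let $\tilde{\mathbb E}$ denote expectation under the law with density $e^{xW-\Psi(x)}$. Under this law the summands of $W$ are independent, and their third absolute central moments sum to $O(N^{-1/2})$. By (C.4) and the Berry–Esseen theorem, $W-y$ is within Kolmogorov distance $C\theta(1+y)$ of $\mathcal N(0,\tau^2)$.

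The function $u\mapsto e^{-xu}\mathbf 1\{u>0\}$ has total variation at most $2$. Therefore
$$\tilde{\mathbb E}\big[e^{-x(W-y)};W>y\big]=e^{y^2/(2\tau^2)}\bar\Phi(y/\tau)+O(\theta(1+y)).$$
The main term is at least $c/(1+y)$. Multiplying by $e^{\Psi(x)-xy}$ and using (C.3), we obtain
$$\mathbb P(W>y)=\bar\Phi(y/\tau)\big\{1+O(\theta(1+y)^2)\big\}.$$
The relative error is uniformly small by (C.1). The same argument applies to $\mathbb P(W\le-y)$.

Let $F$ be the distribution function of $W$. Recall that $-(\log\bar\Phi)'(t)\ge c(1+|t|)$ for $t\ge-1$. With $h(y)=C_1\theta(1+|y|)$ and $C_1$ large, it follows that
$$\Phi\big((y-h(y))/\tau\big)<F(y)<\Phi\big((y+h(y))/\tau\big),\qquad|y|\le2R.$$
Define $H$ by the randomized quantile transform, so that $W=F^{-1}(\Phi(H/\tau))$. If $|H|\le R$, put $y_\pm=H\pm2h(H)$. For large $N$ we have $|y_\pm|\le2R$ and $h(y_\pm)\le2h(H)$. Hence $F(y_-)<\Phi(H/\tau)<F(y_+)$, which gives $y_-<W\le y_+$. □

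In the next two lemmas, $U$ denotes either $W$ or $G$. We write $\mathbb E_y$ for expectation under the law with density $e^{yU}/\mathbb Ee^{yU}$.

LEMMA 7. *There is a constant $c_2>0$ such that, for $|y|\le R$ and $|\lambda|\le c_2\sqrt N$,*
$$\mathbb E_ye^{\lambda D}\le C\exp(C\delta^2\lambda^2).$$

PROOF. Write $U=\sum_rU_r$ and $D=\sum_rD_r$ as sums over blocks. There are at most $CN/m\le CL/\ell$ nonzero terms. Summation by parts gives $|D_r|\le CN^{-1/2}\Delta_r$, where $\Delta_r$ is the block error. We can therefore choose $c_2$ so that $\mathbb Ee^{4|\lambda D_r|}\le2N$. Also,
$$\mathbb Ee^{4yU_r}\le\exp(Cy^2m/N)\le N^C.$$

Under the law with density proportional to $e^{yU+\lambda D}$, the blocks remain independent. Block $r$ has density $\pi_r=e^{yU_r+\lambda D_r}/\mathbb Ee^{yU_r+\lambda D_r}$, whose denominator is at least $1$ by Jensen's inequality. Two applications of Cauchy–Schwarz give
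$$\mathbb E\pi_r^2\le N^C,\qquad\mathbb E[\pi_r;\Delta_r>u]\le N^Ce^{-c_1u/2}.$$
Thus $\mathbb E[\pi_r\Delta_r^2]\le C\ell^2$.

Put $\varphi(\lambda)=\log\mathbb E_ye^{\lambda D}$. Its second derivative is the variance of $D$ under this law, so
$$0\le\varphi''(\lambda)\le C\,\frac L\ell\cdot\frac{\ell^2}N=C\delta^2.$$

The slope at zero is controlled by the marginal laws. If $U=G$, then $\varphi(y)=\Psi(y)-\tau^2y^2/2$. If $U=W$, then $\varphi(-y)=\tau^2y^2/2-\Psi(y)$. By (C.1), both $\pm y$ lie in the admissible range of $\lambda$. In either case, Taylor's formula and (C.3) give
$$|y\varphi'(0)|\le C(\theta+\delta^2)y^2.$$
For $y=0$ we have $\varphi'(0)=\mathbb ED=0$. Hence $|\varphi'(0)|\le C\theta|y|\le C\delta$ for all $|y|\le R$. It follows that $\varphi(\lambda)\le C\delta|\lambda|+C\delta^2\lambda^2$, which proves the lemma. □

The next lemma is the key estimate. It shows that although $D$ fluctuates on the scale $\delta$, its conditional mean lives on the smaller scale $\theta=\delta/\sqrt L$.

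LEMMA 8. *Let $X=U+H'$, where $H'\sim\mathcal N(0,1-\tau^2)$ is independent of $(W,G)$. Put $\psi(y)=\mathbb E[D\mid X=y]$. For $|y|\le R$ and $|\lambda|\le c_2\sqrt N$,*
$$|\psi(y)|\le C\theta(1+|y|), \tag{C.5}$$
$$\mathbb E\big[e^{\lambda(D-\psi(y))}\mid X=y\big]\le\exp(C\delta^2\lambda^2). \tag{C.6}$$

PROOF. Let $\chi(u)=\exp\{-u^2/(2-2\tau^2)\}$. Bayes' formula and completion of the square give
$$\mathbb E[\phi(D)\mid X=y]=\frac{\mathbb E_y[\phi(D)\chi(U-\tau^2y)]}{\mathbb E_y\chi(U-\tau^2y)}. \tag{C.7}$$
We have $\mathbb E_y(U-\tau^2y)^2\le C$, directly for $U=G$ and by (C.4) for $U=W$. By Jensen's inequality, the denominator in (C.7) is at least $c$.

We claim that
$$\big|\mathbb E_y[De^{\mathrm i\omega U}]\big|\le C\theta(|y|+|\omega|)\qquad\text{for all }\omega\in\mathbb R. \tag{C.8}$$
Lemma 7 gives $\mathbb E_ye^{2|D|/\delta}\le C$. Since $|y|\le1/\delta$, it follows that
$$\mathbb E_y[D^2e^{|yD|}]\le C\delta^2.$$
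For $|\omega|>R$, (C.8) follows from $\mathbb E_y|D|\le C\delta\le C\theta|\omega|$.

For $|\omega|\le R$, put $\zeta=y+\mathrm i\omega$. By (C.1) and (C.3),
$$|\mathbb Ee^{\zeta W}-\mathbb Ee^{\zeta G}|\le C\theta|\zeta|^2e^{\tau^2y^2/2}\le C\theta|\zeta|^2\,\mathbb Ee^{yU}.$$
Dividing by $\mathbb Ee^{yU}$ gives
$$\big|\mathbb E_y[e^{\mathrm i\omega U}(e^{\pm\zeta D}-1)]\big|\le C\theta|\zeta|^2,$$
with the plus sign for $U=G$ and the minus sign for $U=W$. The inequality $|e^u-1-u|\le|u|^2e^{|\operatorname{Re}u|}$ now yields
$$|\zeta|\,\big|\mathbb E_y[De^{\mathrm i\omega U}]\big|\le C(\theta+\delta^2)|\zeta|^2\le C\theta|\zeta|^2.$$
This proves (C.8), the case $\zeta=0$ being $\mathbb ED=0$.

The function $\chi$ is the characteristic function of $\mathcal N(0,(1-\tau^2)^{-1})$. Integrating (C.8) against this law bounds $|\mathbb E_y[D\chi(U-\tau^2y)]|$ by $C\theta(1+|y|)$. With (C.7), this proves (C.5).

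Put $D'=D-\psi(y)$. By (C.5), $|\psi(y)|\le C\delta$. Since $\chi\le1$, (C.7) and Lemma 7 give
$$\mathbb E[e^{\lambda D'}\mid X=y]\le C\exp(C\delta^2\lambda^2).$$
For $|\lambda|\ge1/\delta$, the prefactor can be absorbed into the exponent. For $|\lambda|<1/\delta$, centering and the last bound at $\pm2/\delta$ give
$$\mathbb E[e^{\lambda D'}\mid X=y]\le1+\lambda^2\,\mathbb E[D'^2e^{|D'|/\delta}\mid X=y]\le1+C\delta^2\lambda^2.$$
This proves (C.6). □

**Proof of Theorem 3.** We return to vector notation. Let $H_{i,k}$ be the variable that Lemma 6 associates with $W^1_{i,k}$, using independent uniform variables for all $(i,k)$. The field $H$ is independent of $(W^0,G^0)$. It need not be jointly Gaussian across dates. We compare $M$ along the chain
$$W=W^0+W^1\ \to\ W^0+H\ \to\ G^0+H\ \to\ G^0+W^1\ \to\ G^0+G^1=G.$$

*Step 1: the first and third links.* Apply Lemma 4 with $\xi_k=H_{i,k}$ and $E_k=W^1_{i,k}-H_{i,k}$. A union bound over the at most $2np$ pairs $(i,j)$ gives
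$$\max_{i,j}|a_j^\top(W_i^1-H_i)|\le C\delta$$
outside an event of probability $C/N$. Off that event, each of these links changes $M$ by at most $C\delta$.

*Step 2: the conditional mean in the other links.* Let $X$ be either end of the second or the fourth link, and let $X'$ be the other end. Then $X-X'=\pm D$, where $D=W^e-G^e$, with $e=0$ for the second link and $e=1$ for the fourth.

For fixed $i$, the pairs $(X_{i,k},D_{i,k})$ are independent over $k$. Each is of the form treated in Lemma 8, with $H'=H_{i,k}$ or $H'=G^0_{i,k}$. Put $\bar D_{i,k}=\mathbb E[D_{i,k}\mid X_{i,k}]$.

By (C.3), $\mathbb Ee^{xX_{i,k}}\le e^{x^2}$ for $|x|\le R$. Hence $\mathbb P(|X_{i,k}|>y)\le2e^{-y^2/4}$ for $0\le y\le R$. Lemma 4 and (C.5) now show that, outside an event of probability $C/N$,
$$\max_i|X_i|_\infty\le R,\qquad\max_{i,j}|a_j^\top\bar D_i|\le C\delta. \tag{C.9}$$

*Step 3: the residual at a fixed date.* Let $F_i=\max_j(a_j^\top X_i-x_{i,j})$, and let $j(i)$ be the smallest maximizer. Define
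$$\mathcal B_i=\big\{|X_i|_\infty\le R,\ \ |a_{j(i)}^\top(D_i-\bar D_i)|>C_2\delta\sqrt\ell\big\}.$$
Given $X_i$, the unit vector $a_{j(i)}$ is fixed and the coordinates of $D_i-\bar D_i$ are independent. They satisfy (C.6) when $|X_i|_\infty\le R$. Apply Chernoff's bound with $\lambda=\sqrt\ell/\delta=\sqrt{N/L}$, which is at most $c_2\sqrt N$. For large $C_2$ we obtain
$$\mathbb P(\mathcal B_i\mid X_i)\le2N^{-2}. \tag{C.10}$$

*Step 4: the choice of date.* Let $i^*$ be the smallest maximizer of $F_i$, and define
$$\mathcal J_i=\{F_i>F_{i'}\text{ for all }i'<i-4N,\ \ F_i\ge F_{i'}\text{ for all }i'>i+4N\}.$$
Then $\{i^*=i\}\subset\mathcal J_i$. The events $\mathcal J_i$ and $\mathcal J_{i'}$ are disjoint when $|i-i'|>4N$, so $\sum_i\mathbb P(\mathcal J_i)\le4N+1$.

The pair $(X_i,D_i)$ depends only on blocks contained in $[i-2N,i+2N]$ and on the uniform variables of date $i$. It is therefore independent of $(X_{i'})_{|i'-i|>4N}$. The event $\mathcal J_i$ is determined by these variables and $X_i$, so (C.10) gives
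$$\mathbb P(\mathcal B_{i^*})\le\sum_i\mathbb P(\mathcal B_i\cap\mathcal J_i)\le2N^{-2}\sum_i\mathbb P(\mathcal J_i)\le C/N.$$
Together with (C.9), this shows that, outside an event of probability $C/N$,
$$M(X)-M(X')\le|a_{j(i^*)}^\top D_{i^*}|\le C\delta\sqrt\ell=C\ell\sqrt{L/N}.$$
Since $X$ was either end of the link, the same bound holds for $M(X')-M(X)$. Summing over the four links proves the theorem. □

## APPENDIX D: PROOF OF THE LOWER BOUNDS

**Proof of Theorem 2 (i) and (ii).** We use nearly identical coordinates to shift a Gaussian maximum. This device is also used in [6, Theorem 4]. Here the shift comes from a moving average with zero long-run variance. Let $\nu$ and $v$ be as in Appendix B.

*Step 1: two models with the same Gaussian approximation.* Let $p_1=\lfloor\sqrt{p/2}\rfloor$ and $\tilde p=p$. Define $t_0$ by $\bar\Phi(t_0)=1/p_1$, so that $t_0\asymp\sqrt{\log p}$. For an integer $r\ge1$, put
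$$\zeta_{t,k}=r^{-\beta}(\eta_{t,p_1+k}-\eta_{t-r,p_1+k}).$$
Let the coordinates of $\epsilon_t$ be $\eta_{t,j}\pm\zeta_{t,k}$ for $j,k\le p_1$ and both signs, repeating one of them to reach dimension $p$. All long-run variances equal $1$, and Assumption 3.3 holds with $c_s=3$.

Let $T=T_n/\nu$ in this model, and let $T^0$ be the same quantity in the model with $\zeta$ deleted. Then
$$T=\max_i\Big(\max_{j\le p_1}|W_{i,j}|+\Gamma_i\Big),\qquad T^0=\max_i\max_{j\le p_1}|W_{i,j}|,$$
where $\Gamma_i=\max_{k\le p_1}|\sum_tv_{i-t}\zeta_{t,k}|$. The two models have the same matrix $S$. Hence both $T$ and $T^0$ are within Kolmogorov distance $\rho_n^*$ of
$$\xi^*=\max_{j\le p_1}\xi_j,\qquad\xi_j=\max_i|G_{i,j}|.$$

Suppose that $\mathbb P(\Gamma_i\ge h)\ge1/2$ for some $h>0$. The sequence $(\Gamma_i)$ is stationary and independent of $(W_{i,j})_{i,\,j\le p_1}$. Evaluating it at the first date where $T^0$ is attained gives
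$$2\rho_n^*\ge\mathbb P(T^0\le u<T)\ge\tfrac12\mathbb P(u-h<T^0\le u).$$
It follows that
$$6\rho_n^*\ge\sup_u\mathbb P(u-h<\xi^*\le u). \tag{D.1}$$

*Step 2: concentration of the Gaussian maximum.* The $\xi_j$ are i.i.d. with a continuous law, and each is a $1$-Lipschitz function of a standard Gaussian vector. Choose $u_0$ with $\mathbb P(\xi_1>u_0)=\bar\Phi(t_0)$. The Gaussian isoperimetric inequality [2] gives, for $x\ge0$,
$$\mathbb P(\xi_1>u_0+x)\le\bar\Phi(t_0+x)\le e^{-t_0x}/p_1.$$
Thus $\mathbb P(u_0<\xi^*\le u_0+2/t_0)\ge1-e^{-1}-e^{-2}$. Covering this interval by intervals of length $h$ and using (D.1), we obtain
$$\rho_n^*\ge c\min\{1,ht_0\}. \tag{D.2}$$

*Step 3: the size of the shift.* By independence over $k$, it suffices to find $h$ with $\mathbb P(|\sum_tv_{i-t}\zeta_{t,k}|\ge h)\ge1/p_1$.

For (i), take standard normal innovations and $r=3N$. Assumption 3.4 holds because $\mathbb Ee^{|z|^\alpha/4}\le e^{1/4}\sqrt2<2$ for a standard normal $z$. The sum is normal with variance $2(3N)^{-2\beta}$, so $h=(3N)^{-\beta}t_0$ is admissible.

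For (ii), take $r=1$ and innovations distributed as $c_\alpha\operatorname{sign}(z)|z|^{2/\alpha}$, where $c_\alpha\le1$ normalizes the variance. Assumption 3.4 holds because $\mathbb Ee^{z^2/4}=\sqrt2$. The sum equals $v_1\eta_{i,p_1+k}$ plus an independent symmetric variable. The first term has modulus at least $h=c_\alpha|v_1|t_0^{2/\alpha}$ with probability $2/p_1$, so this $h$ is admissible. Moreover, $|v_1|\ge cN^{-1/2}$ by (3.1).

In both cases, (D.2) gives the assertion. □

**Proof of (iii).** The hypotheses imply $\log n=o(\log p)$. Put $u^2=2\log(p/n)$, so that $u^2\le2N$. Considering a single date, we find
$$\mathbb P(|Z|_\infty\le\nu u)\le(1-2\bar\Phi(u))^p\le\exp(-cn/u)\to0.$$
On the other hand, $|uv_s|\le C$, and $\log\cosh x\le x^2/2-cx^4$ for $|x|\le C$. Also $\sum_sv_s^4\ge1/(2N)$. Chernoff's bound with parameter $u$ gives
$$\mathbb P(T_n>\nu u)\le2np\exp(-u^2/2-cu^4/N)=2n^2\exp(-cu^4/N)\to0.$$
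Hence $\rho_n\to1$. □
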